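# How Many Evaluations Do Selected Shapley Interactions Need? Tight Bounds for the Stratified Guarantee at Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

SVARM-IQ approximates all order-$k$ interactions of an $n$-player game and bounds each mean squared error by a weighted sum of stratum variances, divided by a precision $m$. We determine the cost of this guarantee when only a prescribed family of $M$ interactions is requested. For every family and every $m\ge1$, we prove upper and lower bounds that agree up to a factor depending only on $k$. The lower bound covers adaptive and biased algorithms. For unbiased algorithms and fixed $k$, the bounds agree up to $1+o(1)$ as $m,n\to\infty$. For fixed $k\ge2$, a budget of $O(mnM^{1-1/k})$ always suffices. For pairs and $m\le n$, the optimal order is an explicit function of the degree sequence. For example, adjacent image patches cost $\Theta(mn^{3/2})$ evaluations, whereas the SVARM-IQ bound asks for about $2mn^2$.

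## 1 INTRODUCTION

Shapley interactions (Grabisch and Roubens, 1999) measure how groups of features jointly affect a model. Their exact computation reads all $2^n$ coalitions, so in practice they are estimated from a limited budget of evaluations. SVARM-IQ (Kolpaczki et al., 2024b) splits each interaction into strata and uses every evaluation for all $\binom nk$ interactions. Its error bound depends only on the variation of the game within these strata.

Often only some interactions matter, such as those between neighboring patches, or between words and patches. Kolpaczki et al. (2024b) suggest estimating fewer interactions as future work, and Thies et al. (2026b) formulate this as the *selective* approximation problem. Sampling separately for each target gives up reuse. Sampling without regard to the targets spends most evaluations on strata that nobody asked for.

We determine the best possible budget for every target family of a fixed order. It is governed by the probability that a random coalition contains a target.

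**Contribution.** The following results concern the stratified guarantee of Definition 3.1 at fixed order $k$.

1. *Optimal budget* (Theorems 4.1 and 4.2). One explicit sum gives the budget up to a constant factor for arbitrary algorithms. For unbiased algorithms it is exact up to $1+o(1)$ as $m,n\to\infty$.
2. *Explicit laws* (Corollary 4.3, Theorems 4.4 and 4.5). For $m\le n$ we obtain an integral formula and, for pairs, a degree formula. For unbiased estimation of large low-degree families we compute the leading constant.
3. *Pivot sizes* (Theorem 4.6). For $m\le n$, samplers that force selected players in or out are optimal up to a constant. Forbidding any one pivot size in $\{0,\dots,k-1\}$ costs such samplers a polynomial factor on some family.

**Related work.** Maximum sample reuse (Wang and Jia, 2023) underlies Stratified SVARM (Kolpaczki et al., 2024a), SHAP-IQ (Fumagalli et al., 2023), SVARM-IQ, and the estimator of Li and Yu (2024). The closest work is Thies et al. (2026b). They reduce each target to Shapley values of sub-games by fixing $k-1$ pivot players, choose the pivots by set cover, and evaluate accuracy empirically. They ask whether stopping at an intermediate order helps. Theorem 4.6 answers this for the stratified guarantee.

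Existing lower bounds concern the variance of a particular estimator (Thies et al., 2026a) or exact recovery on games of bounded interaction order (Uribarri and Matakos, 2026). We know of no earlier lower bound for approximating an arbitrary target family.

Several of our tools are established. Serving many objectives by the maximum of their inclusion probabilities appears in Acharya et al. (2000) and Cohen (2015). Our update is a difference estimator with the weights of Horvitz and Thompson (1952), and our bound for unbiased algorithms is in the spirit of Godambe and Joshi (1965). Covers priced by size and their dual weights come from threshold theory (Kahn and Kalai, 2007; Talagrand, 2010), where a second-moment argument like ours is used by Mossel et al. (2022). We round the dual weights as in Bar-Yehuda and Even (1981). Our warm-up randomizes a standard combination of hashing with the orthogonal arrays of Bush (1952).

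## 2 INTERACTION INDICES AND THEIR STRATA

A game is a function $\nu:2^{\mathcal N}\to\mathbb R$ on the players $\mathcal N=\{1,\dots,n\}$. Let $\mathcal N_k$ be the set of coalitions of size $k$, and put $d=n-k$ and $N_\ell=\binom d\ell$. Each $K\in\mathcal N_k$ partitions the coalitions into the *strata*

$$\mathcal S_{K,\ell}^W=\{S: S\cap K=W,\ |S\setminus K|=\ell\},\qquad W\subseteq K,\quad 0\le\ell\le d.$$

We call $\ell$ the *level*. The stratum has $N_\ell$ members. Under the uniform distribution on it, $\nu$ has mean $I_{K,\ell}^W$ and variance $\sigma^2_{K,\ell,W}$.

Following Kolpaczki et al. (2024b), we write a cardinal interaction index with weights $\lambda_{k,\ell}$ as

$$I_K=\sum_{\ell,W}(-1)^{k-|W|}p_\ell\, I_{K,\ell}^W,\qquad p_\ell=N_\ell\lambda_{k,\ell}.$$

We assume that all $p_\ell$ are nonzero. This holds for the Shapley and Banzhaf interaction indices, and for the top order of the Shapley–Taylor and Faithful Shapley indices. Define

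$$V_K(\nu)=\sum_{\ell,W}p_\ell^2\,\sigma^2_{K,\ell,W}.$$

Corollary 4.3 of Kolpaczki et al. (2024b) implies that SVARM-IQ has mean squared error at most $\gamma_kV_K/\tilde B$. Here $\tilde B$ is the budget left after initialization, $\gamma_2=2(n-1)^2$, and $\gamma_k=n^{k-1}(n-k+1)^2$ for $k\ge3$. Their bound also omits the strata that they enumerate, so our lower bounds apply to it all the more.

## 3 SELECT-IQ: SAMPLING FOR A TARGET FAMILY

### 3.1 Approximation Problem

We are given a nonempty family $\mathcal F\subseteq\mathcal N_k$ of $M$ *targets*. An algorithm may be randomized and may choose each coalition after seeing the earlier values.

**Definition 3.1.** An algorithm has *precision* $m\ge1$ on $\mathcal F$ if

$$\mathbb E\big[(\hat I_K-I_K)^2\big]\le V_K(\nu)/m\qquad\text{for every game }\nu\text{ and every }K\in\mathcal F.$$

Let $B(\mathcal F,m)$ be the least worst-case number of evaluations of such an algorithm. Let $B_{\rm u}(\mathcal F,m)$ be the same minimum over algorithms that are unbiased on every game.

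Thus $m$ independent samples from every stratum give precision $m$, and $B(\mathcal F,m)/m$ plays the role of the best possible $\gamma_k$.

### 3.2 Representation of the Budget

Let $N(S)=\min_{K\in\mathcal F}N_{|S\setminus K|}$ be the size of the smallest target stratum containing $S$. The optimal budget will turn out to be

$$\Phi_m=\sum_{S\subseteq\mathcal N}\frac{m}{m-1+N(S)}.$$

To evaluate this sum, let $\nabla_\ell$ be the set of coalitions of size $k+\ell$ that contain a target. Let $X_t$ include each player independently with probability $t$, and set

$$P_t=\mathbb P(X_t\text{ contains a target}),\qquad J(\mathcal F)=\int_0^1t^{-k}P_t\,dt.$$

Adding players that belong to no target leaves $J(\mathcal F)$ unchanged.

### 3.3 SELECT-IQ

**Warm-up.** We first evaluate one *anchor* coalition in every target stratum. Separate anchors would cost $2^kM(d+1)$ evaluations. Appendix A.3 constructs a shared random design with only $O(\Phi_1)$ coalitions. Each anchor has at most twice the uniform density on its stratum.

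**Update mechanism.** The procedure $\mathrm{Refine}(m')$ improves the current stratum estimates $a_{K,\ell}^W$. For $0\le j\le d/2$, put

$$G_j=\{S:N(S)=N_j\},\qquad\theta_j=\frac{m'}{m'-1+N_j},\qquad R_j=\min\{|G_j|,\lceil\theta_j|G_j|\rceil+1\}.$$

Independently for each nonempty $G_j$, draw $R_j$ of its members uniformly without replacement, and give them weight $\omega(S)=|G_j|/R_j$. Then update every target stratum by

$$a_{K,\ell}^W\leftarrow a_{K,\ell}^W+\frac1{N_\ell}\sum_{\text{drawn }S\in\mathcal S_{K,\ell}^W}\omega(S)\big(\nu(S)-a_{K,\ell}^W\big).\tag{1}$$

**Algorithm 1** (SELECT-IQ)

1. Set each $a_{K,\ell}^W$ to the value of its anchor.
2. Set $u=\sqrt{\Phi_m/\Phi_1}$, which is at least 1.
3. Run $\mathrm{Refine}(3u)$, and then $\mathrm{Refine}(m+m/u)$, with fresh randomness.
4. Return $\hat I_K=\sum_{\ell,W}(-1)^{k-|W|}p_\ell\,a_{K,\ell}^W$ for all $K\in\mathcal F$.

The evaluated coalitions depend on neither the game nor the index.

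## 4 THEORETICAL RESULTS

**Notation and assumptions.** The order $k\ge1$ is fixed and $n\ge2k+2$. Constants in $O$, $\Omega$, $\Theta$ and $\asymp$ depend only on $k$. Appendix A contains the proofs.

**Optimal budget.** For unbiased algorithms, $\Phi_m$ is a lower bound with no loss in the constant.

**Theorem 4.1.** *For every $\mathcal F$ and $m\ge1$,*

$$\Phi_m\le B_{\rm u}(\mathcal F,m)\le\Big(1+O\big(\min\{m,n\}^{-1/2}\big)\Big)\Phi_m.$$

*The upper bound is attained by the non-adaptive algorithm SELECT-IQ.*

A biased algorithm may ignore part of each stratum and concentrate on coalitions that serve many targets. This saves at most a constant factor, even under a weaker requirement.

**Theorem 4.2.** *Let $m\ge1$. Suppose that an algorithm, possibly adaptive and biased, satisfies*

$$\mathbb P\Big(|\hat I_K-I_K|>2\sqrt{V_K(\nu)/m}\Big)\le\tfrac14\tag{2}$$

*for every game and every $K\in\mathcal F$. Then its expected number of evaluations on the zero game is at least $\Phi_m/(500\cdot8^k)$. In particular, $B(\mathcal F,m)\ge\Phi_m/(500\cdot8^k)$.*

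**Corollary 4.3.** *For every $\mathcal F$ and $m\ge1$,*

$$B(\mathcal F,m)\asymp B_{\rm u}(\mathcal F,m)\asymp\sum_{\ell\le d/2}\min\{1,m/N_\ell\}\,|\nabla_\ell|.$$

*For $1\le m\le n$, these quantities are $\Theta(m\,n\,J(\mathcal F))$.*

**Number of targets.** Sample reuse makes the cost sublinear in $M$, even if the targets are pairwise disjoint.

**Theorem 4.4.** *Let $k\ge2$ and $\kappa_k=2\Gamma(1/k)/(k-1)$. For every $\mathcal F$ and $m\ge1$, we have $B_{\rm u}(\mathcal F,m)=O(mnM^{1-1/k})$. Along any sequence of instances with $M,m\to\infty$,*

$$B_{\rm u}(\mathcal F,m)\le(\kappa_k+o(1))\,m\,n\,M^{1-1/k}.$$

*Equality holds if, in addition, the maximum number of targets containing one player is $o(M^{1/k})$ and $\log m=o(nM^{-1/k})$.*

For pairs under these conditions, the optimal unbiased budget is $(2+o(1))\,mn\sqrt{\pi M}$.

**Pairs.** For $k=2$ the targets form a graph, and its degrees determine $J$ up to a constant factor.

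**Theorem 4.5.** *Let $k=2$, and let $D_1\ge\dots\ge D_n$ be the degrees of $\mathcal F$. Let $h$ be the least positive integer with $M-\sum_{i\le h}D_i\le h^2$. Then*

$$J(\mathcal F)\asymp h+\sum_{i\le h}\log(1+D_i/h).$$

**Pivot sizes.** A *pivot sampler* draws, before seeing any value, one possibly empty list of coalitions for each set $C$ with $|C|\le k$. It obeys two rules:

- The expected number of occurrences of $S$ in the list of $C$ depends only on $S\cap C$ and $|S|$.
- The estimate $\hat I_K$ uses only values from the lists of sets $C\subseteq K$.

Its cost is the expected total length of the lists. It *avoids size $c$* if all lists with $|C|=c$ are empty.

The sampling loop of SVARM-IQ uses only $C=\emptyset$. With non-adaptive sampling by coalition size, the global and per-target strategies of Thies et al. (2026b) use pivot sizes $0$ and $k-1$, respectively.

**Theorem 4.6.** *Let $1\le m\le n$.*

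*(a) Every $\mathcal F$ admits an unbiased pivot sampler with precision $m$, cost $O(mnJ(\mathcal F))$, and polynomial running time.*

*(b) Let $0\le c\le k-1$ and $r=k-c$. Let $\mathcal F$ consist of $M\ge2$ targets that share a kernel of $c$ players and are otherwise disjoint. Then $J(\mathcal F)\asymp M^{1-1/r}$ for $r\ge2$, and $J(\mathcal F)\asymp\log M$ for $r=1$. Every pivot sampler with precision $m$ that avoids size $c$ costs $\Omega(mnM^{1-1/(r+1)})$. If $c=0$, it costs $\Omega(mnM)$.*

*(c) A pivot sampler with precision $m$ that uses only $C=\emptyset$ costs $\Omega(mn^k)$, even for one target.*

## 5 EXAMPLES

Table 1 evaluates Corollary 4.3 for some natural families. The rows on pairs follow from Theorem 4.5. The last two rows follow from $|\nabla_\ell|/N_\ell=\binom nk/\binom{k+\ell}k$.

*Table 1: Optimal budgets for fixed $k$ and $1\le m\le n$.*

| Targets | Order of $B(\mathcal F,m)/m$ |
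|---|---|
| One player paired with $M$ others | $n\log(1+M)$ |
| Adjacent words, or adjacent patches in a grid | $n^{3/2}$ |
| All pairs between $a$ words and $b\ge a$ patches | $na\log(1+b/a)$ |
| All Shapley values | $n\log n$ |
| All interactions of order $k\ge2$ | $n^k$ |

**All interactions.** In this range of $m$, the factor $2n\log n$ of Stratified SVARM and the factor $\gamma_2$ of SVARM-IQ have optimal order. For $k\ge3$, the factor $\gamma_k$ in front of $V_K$ exceeds the optimum by $\Theta(n)$.

**Adjacent patches.** A grid contains $\Theta(n)$ disjoint adjacent pairs. By Theorem 4.6, both global sampling and sampling with nonempty pivots cost $\Omega(mn^2)$. The optimum is smaller by a factor of order $\sqrt n$.

**Intermediate orders.** Take $M$ triples that share one player and are otherwise disjoint. The optimal cost is $\Theta(mnM^{1/2})$. Any combination of pivot sizes $0$, $2$ and $3$ costs $\Omega(mnM^{2/3})$.

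## 6 CONCLUSION

We determined the budget that the stratified guarantee requires for every target family of fixed order. Adaptivity and bias save at most a constant factor. Fitting the sampling design to the targets can save a polynomial factor, and the size of this saving depends on how the targets overlap.

**Limitations and Future Work.** The lower bounds concern guarantees relative to $V_K$ that hold for all games and each target. They do not exclude smaller errors on particular games, or cheaper additive guarantees. The leading constant for biased algorithms remains open, and we have not optimized the dependence on $k$. For SELECT-IQ we bound evaluations only. The polynomial-time sampler of Theorem 4.6 loses a constant factor, and its budget is bounded in expectation. We report no experiments.

## A PROOFS

**Organization of the Appendix.** Section A.1 relates $\Phi_m$ to a covering problem. Section A.2 proves the lower bounds, and Sections A.3 and A.4 analyze SELECT-IQ. Sections A.5 to A.7 prove Theorems 4.4 to 4.6.

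**Notation.** Put $x_\ell=(d+1)/(\ell+1)$, $c_\ell=|\nabla_\ell|/N_\ell$, and

$$\rho_\ell(r)=\prod_{i=1}^r\frac{d+i}{\ell+i}=\frac{\binom{d+r}{\ell+r}}{N_\ell}=\frac{\binom{d+r}{r}}{\binom{\ell+r}{r}}.$$

This product is nondecreasing in $r$. Bounding each factor gives

$$x_\ell^r/r!\le\rho_\ell(r)\le x_\ell^r.\tag{3}$$

A *cover* is a collection of sets of size at most $k$, called *cores*, such that every target contains a core. The *price* of a core $C$ at level $\ell$ is $\rho_\ell(k-|C|)$. Exactly $N_\ell\rho_\ell(k-|C|)$ coalitions of size $k+\ell$ contain $C$.

Let $\tau_\ell$ be the least total price of a cover, and let $\tau=\sum_{\ell\le d/2}\tau_\ell$. The union bound and the covers $\mathcal F$ and $\{\emptyset\}$ give

$$1\le c_\ell\le\tau_\ell\le\min\{M,x_\ell^k\}.\tag{4}$$

In particular, $\tau=\Omega(n)$.

### A.1 Covers and Budgets

**Lemma A.1.** *Suppose that $\mathcal H\subseteq\mathcal N_{k+\ell}$ contains at least a fraction $\alpha$ of $\mathcal S_{K,\ell}^K$ for every $K\in\mathcal F$. Then $|\mathcal H|\ge\alpha^24^{-k}N_\ell\tau_\ell$. In particular, $\tau_\ell\le4^kc_\ell$.*

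*Proof.* Start with weights $y_K=0$ for $K\in\mathcal F$. Raise them one at a time as far as the constraints

$$\sum_{K\supseteq C}y_K\le\rho_\ell(k-|C|)\qquad(|C|\le k)$$

permit, and put $Y=\sum_Ky_K$. Every target now contains a set $C$ whose constraint is tight. The tight sets therefore form a cover. Its price is at most $2^kY$, since each target has $2^k$ subsets. Conversely, summing the constraints over any cover bounds $Y$ by its price. Hence

$$Y\le\tau_\ell\le2^kY.\tag{5}$$

For $S\in\mathcal N_{k+\ell}$, let $f(S)=\sum_{K\subseteq S}y_K$. By assumption, $\sum_{S\in\mathcal H}f(S)\ge\alpha N_\ell Y$.

If $|K'\setminus K|=r$, the fraction of $\mathcal S_{K,\ell}^K$ that contains $K'$ is at most $(\ell/d)^r\le1/\rho_\ell(r)$. Grouping the targets $K'$ by $C=K\cap K'$ gives

$$\sum_Sf(S)^2\le N_\ell\sum_Ky_K\sum_{C\subseteq K}\frac{\sum_{K'\supseteq C}y_{K'}}{\rho_\ell(k-|C|)}\le2^kN_\ell Y.$$

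By Cauchy–Schwarz, $|\mathcal H|\ge\alpha^22^{-k}N_\ell Y$, and (5) gives the claim. For the last statement, take $\mathcal H=\nabla_\ell$ and $\alpha=1$. ∎

**Lemma A.2.** *For all $m\ge1$,*

$$\frac12\sum_{\ell\le d/2}\min\{m,N_\ell\}c_\ell\le\Phi_m\le2^{k+1}\sum_{\ell\le d/2}\min\{m,N_\ell\}\tau_\ell.\tag{6}$$

*Moreover, $\Phi_1\asymp\tau\asymp nJ(\mathcal F)$ and $\Phi_m=\Omega(\min\{m,n\}\Phi_1)$. For $\beta\ge1$, we have $\Phi_m\le\Phi_{\beta m}\le\beta\Phi_m$.*

*Proof.* For $m,N\ge1$, the ratio $m/(m-1+N)$ lies between $\frac12\min\{1,m/N\}$ and $\min\{1,m/N\}$. The sets $\nabla_\ell$ are disjoint, and $N(S)\le N_\ell$ on $\nabla_\ell$. This proves the left side of (6).

For $\ell\le d/2$ and $0\le j\le r$,

$$\frac{\binom{d+r}{\ell+j}}{\binom{d+r}{\ell+r}}=\prod_{i=1}^{r-j}\frac{\ell+j+i}{d-\ell+i}\le\prod_{i=1}^{r-j}\frac{j+i}{i}=\binom rj.$$

Fix a core $C$ of size $k-r$. If $S$ lies in a level-$\ell$ stratum of a target containing $C$, then $|S\setminus C|=\ell+j$ for some $0\le j\le r$. The number of such $S$ is at most

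$$2^{k-r}\sum_{j=0}^r\binom{d+r}{\ell+j}\le2^kN_\ell\rho_\ell(r).$$

So the target strata of level $\ell$ together contain at most $2^kN_\ell\tau_\ell$ coalitions. By complementation, the same holds at level $d-\ell$. Charging each $S$ to a stratum of size $N(S)$ proves the right side of (6).

Next, $P_t=\sum_\ell|\nabla_\ell|t^{k+\ell}(1-t)^{d-\ell}$ and $\int_0^1t^\ell(1-t)^{d-\ell}dt=1/((d+1)N_\ell)$. Therefore

$$\sum_{\ell=0}^dc_\ell=(d+1)J(\mathcal F).\tag{7}$$

By (4), the levels above $d/2$ contribute $O(n)$ to this sum, while the others contribute $\Omega(n)$. With (6) and Lemma A.1, this gives $\Phi_1\asymp\tau\asymp nJ(\mathcal F)$.

Double counting gives $|\nabla_1|\ge Md/(k+1)$, that is, $c_1\ge c_0/(k+1)$. Also $N_\ell\ge d\ge n/2$ for $1\le\ell\le d/2$. The left side of (6) is thus $\Omega(\min\{m,n\}\sum_{\ell\le d/2}c_\ell)=\Omega(\min\{m,n\}\Phi_1)$. The inequalities for $\Phi_{\beta m}$ hold term by term. ∎

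### A.2 Lower Bounds

Let $\pi(S)$ be the probability that the algorithm evaluates $S$ when run on the zero game. Its expected number of evaluations on that game is at least $\sum_S\pi(S)$.

**Lemma A.3.** *Fix a target $K$ and one of its strata, of size $N=N_\ell$.*

*(a) If $\hat I_K$ is unbiased with precision $m$, then $\pi(S)\ge m/(m-1+N)$ on the whole stratum.*

*(b) If $\hat I_K$ satisfies (2) for all games, then $\pi(S)\ge\frac1{10}\min\{1,m/N\}$ on at least a fifth of the stratum.*

*Proof.* Let $\mathcal D$ be a subset of the stratum, with density $\delta=|\mathcal D|/N$. Its indicator game $\mathbf 1_{\mathcal D}$ has

$$|I_K|=|p_\ell|\delta,\qquad V_K=p_\ell^2\delta(1-\delta).$$

Run the algorithm on the zero game and on $\mathbf 1_{\mathcal D}$ with the same random seed. The two runs coincide unless the first evaluates a member of $\mathcal D$.

(a) Take $\mathcal D=\{S\}$, and let $Z=\hat I_K/I_K$ in the second run. On the zero game the output is zero almost surely, because $V_K=0$. Hence $\mathbb P(Z\ne0)\le\pi(S)$. Unbiasedness gives $\mathbb EZ=1$, and precision $m$ gives $\mathbb V[Z]\le(N-1)/m$. By Cauchy–Schwarz,

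$$1\le\pi(S)\,\mathbb E[Z^2]\le\pi(S)\,\frac{m-1+N}{m}.$$

(b) Let $s=\lfloor4N/(m+4)\rfloor+1$, which is at most $N$, and take any $\mathcal D$ of size $s$. Then $\delta>4/(m+4)$, which is equivalent to $|I_K|>2\sqrt{V_K/m}$. By (2), the output is zero with probability at most $1/4$ on $\mathbf 1_{\mathcal D}$, and at least $3/4$ on the zero game. It follows that $\sum_{S\in\mathcal D}\pi(S)\ge1/2$.

Consequently, at most $s-1\le4N/5$ members of the stratum have $\pi(S)<1/(2s)$. The claim follows from $s\le5\max\{1,N/m\}$. ∎

*Proof of Theorem 4.2.* For $\ell\le d/2$, let $\mathcal H_\ell$ consist of the $S\in\mathcal N_{k+\ell}$ with $\pi(S)\ge\frac1{10}\min\{1,m/N_\ell\}$. By Lemma A.3(b), Lemma A.1 applies with $\alpha=1/5$. The sets $\mathcal H_\ell$ are disjoint, so (6) yields

$$\sum_S\pi(S)\ge\frac1{250\cdot4^k}\sum_{\ell\le d/2}\min\{m,N_\ell\}\tau_\ell\ge\frac{\Phi_m}{500\cdot8^k}.$$

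Finally, precision $m$ implies (2) by Markov's inequality. ∎

Adding $|S|^2$ to all games in this argument changes no stratum variance and shifts $I_K$ by a known constant. The resulting games are monotone and convex, so both lower bounds also hold for that class.

### A.3 Warm-up

**Lemma A.4.** *The players can be colored with $\chi$ colors so that the members of each target have distinct colors and $n\sqrt\chi=O(\tau)$.*

*Proof.* Choose a maximal collection of disjoint pairs, each contained in some target, and let $\mu$ be its size. Give the $2\mu$ matched players distinct colors, and give all other players one further color. By maximality, no target contains two unmatched players. Thus $\chi=2\mu+1$ colors suffice. If $\mu\le4$, the bound follows from $\tau=\Omega(n)$.

Otherwise $k\ge2$. Consider a level with $x_\ell\ge\sqrt\mu$, which implies $\ell\le d/2$, and any cover. If some core has size at most $k-2$, its price is at least $\mu/2$ by (3). If not, every chosen pair meets a core. A core meets at most $k$ of the pairs, so there are at least $\mu/k$ cores. In both cases the price is at least $\mu/k$.

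Since $\mu\le d$, there are $\lfloor(d+1)/\sqrt\mu\rfloor\ge(d+1)/(2\sqrt\mu)$ such levels. Hence $\tau=\Omega(n\sqrt\mu)$. ∎

**Lemma A.5.** *There is a random list of coalitions, of expected length $O(\tau)$, that contains for every target stratum a designated anchor distributed uniformly on that stratum.*

*Proof.* We treat the levels $\ell\le d/2$ independently. For $\ell<d/2$, the complements of the chosen coalitions then serve level $d-\ell$.

*Parameters.* Fix $\ell$, write $x=x_\ell$, and take the coloring of Lemma A.4. If $x\ge\chi^{1/(2k)}$, use a cover of price $\tau_\ell$. Otherwise use the cover $\{\emptyset\}$. By Bertrand's postulate, choose a prime $q$ with

$$8k^3\le\frac{q}{\max\{x,\chi^{1/(2k)}\}}\le16k^3.$$

Since $q^{2k}\ge\chi$, we can assign distinct polynomials over $\mathbb F_q$ of degree below $2k$ to the colors. Let $\varphi_i$ be the polynomial of player $i$. Fix $E\subseteq\mathbb F_q$ with $|E|=k^3$.

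For a target $K$, at most $\binom k2(2k-1)<k^3$ points give equal values to two of its polynomials. So there is $z_K\in E$ at which the values $\varphi_i(z_K)$, $i\in K$, are distinct.

*Blocks.* Draw independent uniform masks $\xi_i\in\mathbb F_q$. For a core $C$ of size $k-r$, a *row* is a pair $(z,f)$, where $z\in E$ and $f$ is one of the $q^r$ polynomials of degree below $r$. The row gives each player $i\notin C$ the label $f(\varphi_i(z))+\xi_i$.

For each row, each $T\subseteq C$, and each $j\in\{0,\dots,r\}$, consider the $(\ell+j)$-subsets of $\mathcal N\setminus C$ that contain all players labeled 0 and none labeled 1. If there are any, draw one uniformly and append its union with $T$ to the list. Call this coalition a *block*. The core produces at most $2^kk^3q^r$ blocks.

*Anchors.* Assign each target $K$ to one core $C\subseteq K$, and fix $W\subseteq K$. By interpolation, exactly one row $(z_K,f)$ labels $W\setminus C$ with 0 and $K\setminus(W\cup C)$ with 1. The polynomial $f$ depends only on the masks inside $K$. In this row, the labels of the $d$ players outside $K$ are therefore independent and uniform.

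Take this row's block for $T=W\cap C$ and $j=|W\setminus C|$. It exists precisely when at most $\ell$ outside players have label 0 and at most $d-\ell$ have label 1. In that case it lies in $\mathcal S_{K,\ell}^W$, and we make it the anchor. Otherwise we *repair* the stratum by appending a fresh uniform member as its anchor. The law of the anchor is invariant under permutations of $\mathcal N\setminus K$, so it is uniform.

*Length.* Since $d-\ell\ge\ell$, a given stratum needs repair with probability at most

$$2\binom d{\ell+1}q^{-\ell-1}\le2(ex/q)^{\ell+1}\le2^{-\ell}.$$

The number of strata assigned to $C$ is at most

$$2^k\binom{d+r}r=2^k\binom{\ell+r}r\rho_\ell(r)\le4^k2^\ell\rho_\ell(r).$$

So $C$ causes at most $4^k\rho_\ell(r)$ repairs in expectation.

If $x\ge\chi^{1/(2k)}$, then $q^r=O(\rho_\ell(r))$ by (3), and the level has expected length $O(\tau_\ell)$. Otherwise, both $q^k$ and $\rho_\ell(k)$ are $O(\sqrt\chi)$. The total is $O(\tau+n\sqrt\chi)=O(\tau)$. ∎

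The warm-up of SELECT-IQ redraws this list until its length is at most twice the bound of Lemma A.5, and only then evaluates it. It uses $O(\Phi_1)$ evaluations in the worst case. Each draw is accepted with probability at least $1/2$, so each anchor $A$ has at most twice the uniform density. Hence

$$\mathbb E\big[(\nu(A)-I_{K,\ell}^W)^2\big]\le2\sigma^2_{K,\ell,W}.\tag{8}$$

### A.4 Unbiasedness and Variance

**Lemma A.6.** *Let $m'\ge1$, and suppose that every input estimate has mean squared error at most $\eta\sigma^2_{K,\ell,W}$. Then $\mathrm{Refine}(m')$ uses at most $\Phi_{m'}+d+2$ evaluations and returns unbiased estimates $\hat I_{K,\ell}^W$. For each target $K$ and all real coefficients $b_{\ell,W}$,*

$$\mathbb V\Big[\sum_{\ell,W}b_{\ell,W}\hat I_{K,\ell}^W\Big]\le\frac{1+\eta}{m'}\sum_{\ell,W}b_{\ell,W}^2\sigma^2_{K,\ell,W}.$$

*Proof.* The budget follows from $R_j\le\theta_j|G_j|+2$.

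Condition on the input estimates. Each $S$ is drawn with probability $1/\omega(S)$, so (1) has conditional mean $I_{K,\ell}^W$. For $S\in\mathcal S_{K,\ell}^W$, define

$$g(S)=b_{\ell,W}\big(\nu(S)-a_{K,\ell}^W\big)/N_\ell.$$

The linear combination equals a constant plus $\sum_{\text{drawn }S}\omega(S)g(S)$.

A fully enumerated group contributes no variance. Any other group has $R_j\ge\theta_j|G_j|+1$. Let $\bar g_j$ be the mean of $g$ on $G_j$. By the variance formula for sampling without replacement, the group contributes

$$\frac{|G_j|}{R_j}\cdot\frac{|G_j|-R_j}{|G_j|-1}\sum_{S\in G_j}(g(S)-\bar g_j)^2\le\frac{1-\theta_j}{\theta_j}\sum_{S\in G_j}g(S)^2=\frac{N_j-1}{m'}\sum_{S\in G_j}g(S)^2.$$

The groups are sampled independently, and $N(S)\le N_\ell$ on $\mathcal S_{K,\ell}^W$. The conditional variance is therefore at most

$$\frac1{m'}\sum_{\ell,W}b_{\ell,W}^2\Big(\sigma^2_{K,\ell,W}+(a_{K,\ell}^W-I_{K,\ell}^W)^2\Big).$$

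The conditional mean is constant, so taking expectations finishes the proof. ∎

*Proof of Theorem 4.1.* Apply Lemma A.3(a) to each $S$ and a stratum of size $N(S)$ containing it. Summing over $S$ gives $B_{\rm u}\ge\Phi_m$.

For the upper bound, (8) allows $\eta=2$ in the first refinement. Its outputs then allow $\eta=1/u$ in the second. The final estimates are thus unbiased with variance at most $V_K/m$. By Lemma A.2, the budget is at most

$$O(\Phi_1)+3u\Phi_1+(1+1/u)\Phi_m+2d+4=\Phi_m+O\big(\sqrt{\Phi_1\Phi_m}\big).$$

The same lemma gives $\Phi_1/\Phi_m=O(1/\min\{m,n\})$. ∎

*Proof of Corollary 4.3.* Theorems 4.1 and 4.2 give $B\asymp B_{\rm u}\asymp\Phi_m$. The sum formula follows from (6) and $c_\ell\asymp\tau_\ell$. For $m\le n$, Lemma A.2 gives $\Phi_m\asymp m\Phi_1\asymp mnJ(\mathcal F)$. ∎

### A.5 Number of Targets

We use the inequalities of Harris (1960) and Janson (see Janson et al., 2000, Chapter 2) in the form

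$$(1-t^k)^M\le1-P_t\le\exp\Big(-Mt^k+\sum t^{|K\cup K'|}\Big).\tag{9}$$

The sum runs over unordered pairs of distinct intersecting targets.

*Proof of Theorem 4.4.* *The integral.* Substituting $t=sM^{-1/k}$ gives

$$J(\mathcal F)=M^{1-1/k}\int_0^{M^{1/k}}s^{-k}P_{sM^{-1/k}}\,ds.$$

The integrand is at most $\min\{1,s^{-k}\}$, so $J(\mathcal F)\le\frac k{k-1}M^{1-1/k}$. Since $B_{\rm u}=O(m\Phi_1)=O(mnJ(\mathcal F))$, this proves the first claim.

By the left side of (9) and dominated convergence,

$$\limsup\frac{J(\mathcal F)}{M^{1-1/k}}\le\int_0^\infty\frac{1-e^{-s^k}}{s^k}\,ds=\frac k{k-1}\int_0^\infty e^{-s^k}ds=\frac{\kappa_k}2.$$

Suppose that the maximum degree is $\Delta=o(M^{1/k})$. For fixed $s$, the sum in (9) is at most $Mk\Delta t^{k+1}=o(1)$. Then $P_{sM^{-1/k}}\to1-e^{-s^k}$, and hence $J(\mathcal F)/M^{1-1/k}\to\kappa_k/2$.

*Upper bound.* As $M\to\infty$ forces $n\to\infty$, Theorem 4.1 gives $B_{\rm u}=(1+o(1))\Phi_m$. Let $L_K=t^{-|X_t\cap K|}(1-t)^{-|K\setminus X_t|}$. Write each $1/N_\ell$ as the beta integral used for (7), and move the maximum over targets inside the integral. By the symmetry $t\leftrightarrow1-t$,

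$$\Phi_1\le2(d+1)\int_0^{1/2}\mathbb E\Big[\max_{K\in\mathcal F}L_K\Big]dt.$$

For $t\le1/2$, the maximum equals $t^{-k}$ if $X_t$ contains a target, and is at most $2t^{1-k}$ otherwise. Also $\mathbb EL_K=2^k$. So the integrand is at most

$$t^{-k}P_t+\min\{2t^{1-k},2^kM\}.$$

The second term integrates to $O(M^{1-1/(k-1)}+\log M)=o(M^{1-1/k})$. Together with $\Phi_m\le m\Phi_1$, this gives the upper bound.

*Lower bound.* Consider the levels with $2\log_2m\le\ell<n/2-k$. They satisfy $N_\ell\ge2^\ell\ge m^2$. The members of these sets $\nabla_\ell$ and their complements are all distinct, and each has $N(S)\le N_\ell$. Hence

$$\Phi_m\ge\frac{2m}{1+1/m}\sum_{2\log_2m\le\ell<n/2-k}c_\ell.$$

By (4), the omitted levels contribute $O(M\log m+n)$ to (7). Under the stated assumptions this is $o(nM^{1-1/k})$. The limit of $J(\mathcal F)/M^{1-1/k}$ now gives the claim. ∎

### A.6 Pairs

*Proof of Theorem 4.5.* *Upper bound.* At most $h^2+\binom h2\le\frac32h^2$ edges avoid the first $h$ vertices. Hence

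$$P_t\le\tfrac32h^2t^2+\sum_{i\le h}\min\{t,D_it^2\}.$$

Use this bound for $t\le1/h$, and use $P_t\le1$ otherwise. With $\log^+y=\log\max\{1,y\}$, integration gives

$$J(\mathcal F)\le\tfrac72h+\sum_{i\le h}\log^+(D_i/h).$$

*Lower bound.* We bound $\tau\asymp nJ(\mathcal F)$ from below in two ways. Note that $h$ and all $D_i$ are at most $n-1=d+1$.

First, we show $\tau=\Omega(nh)$. This is clear for $h=1$. For $h\ge2$, minimality of $h$ implies that any $h-1$ vertices miss more than $(h-1)^2$ edges. Every cover thus contains the empty set, at least $h$ singletons, or more than $(h-1)^2$ pairs. If $x_\ell\ge h$, its price is at least $h^2/4$ in each case. There are at least $(d+1)/(2h)$ such levels, all with $\ell\le d/2$.

Second, take a level with $x=x_\ell\ge2h$. Let $g$ count the vertices $i\le h$ with $D_i\ge2x$. A cover containing the empty set or at least $x$ singletons has price at least $x^2/2\ge gx/2$. In any other cover, each counted vertex is either a core of price $x$ or lies in more than $x$ cores of size two. Each such pair is counted at most twice, so again the price is at least $gx/2$.

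Summing over these levels, with $j=\ell+1$, gives

$$\tau\ge\frac{d+1}2\sum_{i\le h,\,D_i>0}\ \ \sum_{2(d+1)/D_i\le j\le(d+1)/(2h)}\frac1j\ \ge\ \frac{d+1}2\sum_{i\le h}\log^+\frac{D_i}{8h}.$$

The last step uses $\sum_{a\le j\le b}1/j\ge\log^+(b/(2a))$ for $a\ge1$. Since $\log(1+D_i/h)\le\log9+\log^+(D_i/(8h))$, the two lower bounds combine to give the claim. ∎

### A.7 Pivot Samplers

*Proof of Theorem 4.6.* (a) Use the list of Lemma A.5 without redrawing. Place each block in the list of its core and each repair in the list of its target. Place complements with their originals.

In any fixed row, the labels outside the core are independent and uniform. Repairs are uniform on their strata. So the first rule for pivot samplers holds. The anchors of $K$ come from lists of subsets of $K$, so the second rule holds as well.

Substitute the anchor values for the stratum means in $I_K$. This estimate is unbiased. Different pairs of levels $\{\ell,d-\ell\}$ are independent, and each contains at most $2^{k+1}$ strata of $K$. By Cauchy–Schwarz, the variance is at most $2^{k+1}V_K$. Averaging $\lceil2^{k+1}m\rceil$ independent copies gives precision $m$ at cost $O(m\tau)=O(mnJ(\mathcal F))$.

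For polynomial running time, replace the optimal covers by the greedy covers from the proof of Lemma A.1. By (5), this loses a factor of at most $2^k$.

(b) Here $P_t=t^c(1-(1-t^r)^M)$. Thus $J(\mathcal F)\asymp\int_0^1\min\{M,t^{-r}\}dt$, which has the stated order.

Consider any pivot sampler with precision $m$, and fix a level $\ell$. Let $b_C$ be the expected number of entries in the list of $C$ that contain $C$ and have size $k+\ell$. For $C\subseteq K$, each member of $\mathcal S_{K,\ell}^K$ occurs in this list $b_C/(N_\ell\rho_\ell(k-|C|))$ times in expectation. Apply Lemma A.3(b) to the algorithm that evaluates only the lists read by $\hat I_K$. This gives, for any family and any target $K$,

$$\sum_{C\subseteq K}\frac{b_C}{\rho_\ell(k-|C|)}\ge\frac{\min\{m,N_\ell\}}{10}.\tag{10}$$

For $1\le\ell\le d/2$, the right side is at least $m/20$.

Now assume that the sampler avoids size $c$, and that also $x_\ell\ge M^{1/(r+1)}$. The list of the kernel is empty. A proper subset of the kernel has price at least $M/(r+1)!$ by (3). Every other set lies in at most one target and has price at least 1. Averaging (10) over the targets therefore gives

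$$\sum_Cb_C\ge\frac{mM}{20\,(r+1)!}.$$

Since $M\le n$, there are $\Omega(nM^{-1/(r+1)})$ such levels once $n$ exceeds a constant depending on $k$. Summing over them proves the bound. For smaller $n$, it is immediate from (10).

If $c=0$, the kernel has no proper subset. The condition on $x_\ell$ is then unnecessary, and summing over all $1\le\ell\le d/2$ gives $\Omega(mnM)$.

(c) At level $\ell=1$, inequality (10) gives $b_\emptyset\ge m\rho_1(k)/20=\Omega(mn^k)$. ∎
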